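# The cost of detecting infeasibility with an interior-point trust-funnel algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint (Math Program 161:73–134, 2017) has an exit for infeasible stationary points. When all constraints are inequalities this exit can never be taken, and we ask how long the algorithm needs to pass its test within a tolerance $\epsilon$. For convex constraints and bounded iterates, $\mathcal O(1/\epsilon)$ successful feasibility iterations suffice. We then prove three lower bounds for the permitted setting in which normal steps are always computed and no tangential step follows one that reaches the boundary of its region. (i) For one well-conditioned convex constraint, every run that starts near, but not at, the least infeasible point needs order $1/\epsilon$ iterations, provided that rejections shrink the radius mildly. (ii) With exact normal steps and distinct acceptance and expansion thresholds, the same order is needed from open sets of initial points and radii near any nondegenerate minimizer of the violation at which all constraints are violated and the Gauss–Newton iteration is unstable. Instability is automatic if there are no more constraints than variables. (iii) In high dimension, every radius rule needs order $\log^2(1/\epsilon)$ iterations on a quadratic constraint of condition number at most two. Finally, we give a safeguard, built on a downward slack reset, that keeps the published convergence guarantees and converges linearly near infeasible local minimizers satisfying a Polyak–Łojasiewicz inequality.

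**Keywords** Nonlinear optimization · Infeasibility detection · Barrier-SQP methods · Trust-region methods · Slack reset

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30 · 90C51 · 90C60

## 1 Introduction

We study problems of the form

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{NP}$$

with twice continuously differentiable $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$, in the case that the constraints cannot be satisfied. The method under study is the interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint [5, Algorithm 2], which we call TF. It extends the method of Gould and Toint [10] by means of the scaled trust region and slack reset of Byrd, Gilbert and Nocedal [3].

TF declares infeasibility when a criticality measure $\chi_k$ vanishes. Because the slacks are positive, this never happens (Lemma 2.2), so an implementation must test whether $\chi_k\le\epsilon$. Passing this test requires the slacks of the violated constraints to become small. Yet the reset only raises slacks, and the normal step lowers them within a trust region that they share with $x$. How quickly can they come down?

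The analyses in [3,5,7] give stationarity for the constraint violation in the limit, without a rate. Fast local detection has been proved for methods designed for that purpose [2,8], and a separate feasibility mode is proposed in [13]. The complexity bounds in [6] concern a funnel method without slacks, and those in [11] concern a different barrier method. We know of no earlier upper or lower rate bound for TF, or for the normal step of [3], on infeasible problems.

For convex constraints we find that the worst-case number of successful feasibility iterations is of exact order $1/\epsilon$. Slow convergence requires neither ill-conditioning nor inexact steps: for a range of parameters it occurs on the constraint $1+x^2/2\le0$. Informally, the Gauss–Newton model omits the curvature of the constraints, so the trust region must damp the iteration in $x$. The same damping acts on the slacks, whose reciprocals then grow by a bounded amount per step. All our lower bounds assume that the tangential step is omitted after a long normal step (Assumption 4.1).

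Several ingredients have precedents. The stability criterion in Sect. 4.2 is the classical one for the Gauss–Newton method [14]. Oscillation of normalized gradient descent along a leading eigenvector is analyzed in [1]. Sublinear rate estimates are familiar for first-order affine scaling [16]. Lower bounds based on polynomials and spectral measures are standard for quadratics [12], and the order $\log^2(1/\epsilon)$ appears in [9] as an upper bound for gradient descent with interlaced short and long steps.

Section 2 recalls what we need from [5]. The upper bound is proved in Sect. 3 and the lower bounds in Sect. 4. The safeguard is analyzed in Sect. 5, and Sect. 6 discusses what remains open.

### 1.1 Notation

Norms are Euclidean unless indicated, and maxima of vectors are componentwise. We write $J(x)$ for the Jacobian of $c$, $e$ for the vector of ones, $S:=\operatorname{diag}(s)$, $c(x)^+:=\max\{c(x),0\}$ and $\ln^+\alpha:=\max\{\ln\alpha,0\}$. The symbols $\kappa$ and $C$ without subscripts denote positive constants, independent of $k$ and $\epsilon$, whose values may change between occurrences.

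## 2 The trust-funnel algorithm

### 2.1 Step computations and updates

TF works with a fixed barrier parameter and slacks $s>0$. With the residual $r:=c(x)+s$, define

$$v:=\|r\|,\qquad \pi:=\|(J(x)^Tr,\,Sr)\|,\qquad \chi:=\pi/v\quad(\chi:=0\text{ if }v=0). \tag{2.1}$$

A subscript $k$ indicates evaluation at $(x_k,s_k)$. Our $\pi_k,\chi_k,\delta_k,\rho_k$ carry a superscript $v$ in [5]. At the start and after every accepted step, TF performs the *slack reset* $s\leftarrow\max\{s,-c(x)\}$.

With $P_k:=\operatorname{diag}(I,S_k)$ and $\kappa_{\rm fbn}\in(0,1)$, the *normal step* $n_k$ approximately solves

$$\underset{n=(n^x,n^s)}{\text{minimize}}\ \ m_k(n):=\|r_k+J_kn^x+n^s\|\quad\text{subject to}\quad\|P_k^{-1}n\|\le\delta_k,\ \ s_k+n^s\ge\kappa_{\rm fbn}s_k. \tag{2.2}$$

It must be feasible for (2.2) and have the form $(J_k^Th,S_k^2h)$ for some $h$. It must also reduce $m_k$ as much as the best feasible nonnegative multiple of $-(J_k^Tr_k,S_k^2r_k)$ does.

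A *tangential step* $t_k$, aimed at the barrier function, is considered only if

$$\|P_k^{-1}n_k\|\le\kappa_{\rm B}\min\{\kappa_{\rm vf}\delta_k,\delta_k^f\}, \tag{2.3}$$

where $\kappa_{\rm B}\in(0,1)$, $\kappa_{\rm vf}>0$, and $\delta_k^f$ is a second radius. Otherwise $t_k=0$.

There are three iteration types. A *y-iteration* takes no step. An *f-iteration* is judged on the barrier function; it may increase $v$ up to the funnel radius $v_k^{\max}$, and it never decreases $\delta_k$. A *v-iteration* is judged on the ratio $\rho_k$ of the actual decrease in $v$ to the decrease predicted by $m_k$. It can succeed only if $n_k\neq0$. Any iteration with $n_k\ne0$ and $t_k=0$ is a v-iteration, and it is successful exactly when $\rho_k\ge\eta_1$. Only successful iterations change the iterate.

A v-iteration leaves $\delta_k^f$ unchanged and sets

$$\delta_{k+1}\in\begin{cases}[\delta_k,\infty)&\text{if it is successful and }\rho_k\ge\eta_2,\\ \{\delta_k\}&\text{if it is successful and }\rho_k<\eta_2,\\ [\gamma_1\delta_k,\gamma_2\delta_k]&\text{otherwise,}\end{cases} \tag{2.4}$$

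where $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. The funnel radius changes only in successful v-iterations, by

$$v_{k+1}^{\max}=\max\{\kappa_{\rm t1}v_k^{\max},\ v_k-(1-\kappa_{\rm t2})(v_k-v_{k+1})\},\qquad \kappa_{\rm t1},\kappa_{\rm t2}\in(0,1). \tag{2.5}$$

TF stops at an approximate KKT point, which requires $v_k\le\epsilon_v$ for a given $\epsilon_v>0$, or through the *infeasibility exit* if $v_k>0$ and $\chi_k=0$. A *run* is any sequence generated with any of the choices that TF permits.

### 2.2 Known properties and the infeasibility exit

The analysis in [5] uses the following hypotheses.

**Assumption 2.1** The sequence $\{x_k\}$ is bounded. The iterative solver for the least-squares multipliers, if run indefinitely, produces bounded iterates along which the gradient of its objective tends to zero.

**Assumption 2.2** At every limit point of a subsequence with $\pi_k\to0$, the constraints with zero slack have linearly independent gradients. Moreover, the smallest singular value of $\big(J_k\ \ \operatorname{diag}(\max\{-c(x_k),0\})\big)$ is bounded away from zero over all iterates with $v_k$ sufficiently small.

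We use Assumption 2.2 only to show that our safeguard preserves the published theory.

**Lemma 2.1** ([5]) *Under Assumption 2.1, the following hold for some $\kappa>0$.*

(i) *We have $s_k>0$, $r_k\ge0$, $v_k\le v_k^{\max}$ and $v_{k+1}^{\max}\le v_k^{\max}$. The sequences $\{s_k\}$, $\{\pi_k\}$ and $\{\chi_k\}$ are bounded.*

(ii) *Every computed normal step satisfies $v_k-m_k(n_k)\ge\kappa\chi_k\min\{1,\pi_k,\delta_k\}$. The first one computed after a successful f-iteration uses a radius that is enlarged, if necessary, so that $\delta_k\ge\kappa\pi_k$.*

(iii) *A v-iteration with $\delta_k\le\kappa\min\{1,\pi_k,\chi_k\}$ is successful.*

(iv) *A successful v-iteration gives $v_k-v_{k+1}\ge\kappa\chi_k\min\{1,\pi_k,\delta_k\}$.*

(v) *Either the run terminates or $\liminf\pi_k=0$. If Assumption 2.2 also holds, then the run terminates.*

Part (i) collects Lemmas 3.4, 3.7 and 4.2 of [5]. Part (ii) is its Lemma 4.3 with (3.6) and (3.31). Parts (iii)–(v) are its Lemmas 4.8 and 4.12 and Theorem 4.31.

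Our starting point is an elementary observation.

**Lemma 2.2** *When applied to* (NP), *TF never takes the infeasibility exit.*

*Proof* If $v_k>0$, then $\chi_k\ge\|S_kr_k\|/\|r_k\|\ge\min_i[s_k]_i>0$. □

## 3 An upper bound for convex constraints

In this section all parameters and all permitted inexact steps are allowed. We first use the sign of the residual to show that $\chi_k$ controls the excess violation. This also explains why $\chi_k\le\epsilon$ is a meaningful test.

**Lemma 3.1** *If each $c_i$ is convex and $v_k>0$, then for every $\bar x$,*

$$v_k-\|c(\bar x)^+\|\le\sqrt{M+\|x_k-\bar x\|^2}\ \chi_k. \tag{3.1}$$

*Proof* Convexity gives $r_k-s_k+J_k(\bar x-x_k)\le c(\bar x)^+$. Taking the inner product with $r_k\ge0$ yields

$$v_k^2-v_k\|c(\bar x)^+\|\le(J_k^Tr_k)^T(x_k-\bar x)+(S_kr_k)^Te.$$

Apply the Cauchy–Schwarz inequality and divide by $v_k$. □

The radius may have been reduced at an earlier iterate, and f-iterations may increase $v$. The next lemma accounts for both effects.

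**Lemma 3.2** *Let Assumption 2.1 hold and $\inf_kv_k>0$. For every successful v-iteration $k$ there is an $i\le k$ with $v_i\ge v_k$ and $v_k-v_{k+1}\ge\kappa\chi_i^2$.*

*Proof* The quantities $\pi_j$ and $\chi_j$ are bounded and agree up to constant factors. Let $k_0\le k$ be the first iteration with a normal step after the last successful f-iteration preceding $k$, or let $k_0=0$ if there is no such f-iteration. By Lemma 2.1(ii), or because $\delta_0>0$, we have $\delta_{k_0}\ge\kappa\chi_{k_0}$.

From $k_0$ to $k$ the violation does not increase. The radius decreases only in unsuccessful v-iterations $j$, and for these Lemma 2.1(iii) and (2.4) give $\delta_{j+1}\ge\kappa\chi_j$. Hence $\delta_k\ge\kappa\chi_i$, where $i$ minimizes $\chi_j$ over $k_0\le j\le k$. Now apply Lemma 2.1(iv). □

**Theorem 3.3** *Let Assumption 2.1 hold, let each $c_i$ be convex, and let $\|c(\cdot)^+\|$ attain a minimum $v_*>\epsilon_v$. After $j\ge1$ successful v-iterations, $v_k-v_*\le C/j$. For $\epsilon\in(0,1]$, an iterate with $\chi_k\le\epsilon$ appears after at most $C/\epsilon$ successful v-iterations.*

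*Proof* The run is infinite by Lemma 2.2, so $\liminf\chi_k=0$ by Lemma 2.1(v). Put $G_k:=v_k^{\max}-v_*$ and $g_k:=v_k-v_*\in[0,G_k]$. In a successful v-iteration, (2.5) and Lemmas 3.1 and 3.2 give

$$G_{k+1}\le\max\{\kappa_{\rm t1}G_k,\ g_k-\kappa g_k^2\}.$$

Decrease $\kappa$ so that $\kappa G_0\le\min\{\frac12,1-\kappa_{\rm t1}\}$. Then $G_{k+1}\le G_k-\kappa G_k^2$, so $1/G_{k+1}\ge1/G_k+\kappa$. This proves the first claim.

After $\lceil1/\epsilon\rceil$ successful v-iterations we have $G_k\le C\epsilon$. As long as all values of $\chi$ have exceeded $\epsilon$, Lemma 3.2 and (2.5) show that each further one reduces $G_k$ by at least $\min\{(1-\kappa_{\rm t1})v_*,\kappa\epsilon^2\}$. There can be only $\mathcal O(1/\epsilon)$ of these. □

## 4 Lower bounds

Throughout this section, $f$ and the barrier parameter are arbitrary and the following assumption is in force.

**Assumption 4.1** A normal step is computed whenever $\pi_k>0$. Moreover, $\kappa_{\rm B}\kappa_{\rm vf}<1$ and $\kappa_{\rm B}\delta_0^f<1-\kappa_{\rm fbn}$.

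The first requirement is permitted by Step 10 of TF. The second is the setting pointed out in [5, Sect. 3.2], in which (2.3) fails whenever the normal step reaches the trust-region boundary. It covers every $\kappa_{\rm vf}\le1$. The third has the same effect for steps stopped by the fraction-to-the-boundary constraint.

### 4.1 A single constraint

When $M=1$, the conditions on the normal step determine it uniquely. Write $w_k:=\nabla c(x_k)$, so that $\chi_k^2=\|w_k\|^2+s_k^2$.

**Lemma 4.1** *Let $M=1$ and $c>\epsilon_v$ everywhere, and suppose that $\chi\le v$ at all points with $s>0$ and $v\le v_0$. Then every iteration is a v-iteration with $t_k=0$, and its trial point is*

$$x_k-\alpha_kw_k,\qquad s_k(1-\alpha_ks_k),\qquad\text{where}\quad\alpha_k:=\ell_k/\chi_k \tag{4.1}$$

*and $\min\{\delta_k,1-\kappa_{\rm fbn}\}\le\ell_k\le\delta_k$. Moreover, $\alpha_ks_k\le1-\kappa_{\rm fbn}$ and*

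$$1-\rho_k=\frac{c(x_k-\alpha_kw_k)-c(x_k)+\alpha_k\|w_k\|^2}{\alpha_k\chi_k^2}. \tag{4.2}$$

*Proof* Suppose inductively that $v_k\le v_0$ and $\delta_k^f=\delta_0^f$. The normal step has the form $-\alpha(w_k,s_k^2)$, with model value $|v_k-\alpha\chi_k^2|$. The required decrease forces its scaled length to be

$$\ell_k=\min\{\delta_k,\ (1-\kappa_{\rm fbn})\chi_k/s_k,\ v_k/\chi_k\}.$$

Thus $\ell_k=\delta_k$ or $\ell_k\ge1-\kappa_{\rm fbn}$, and in both cases (2.3) fails. The iteration is therefore a v-iteration with $t_k=0$, which continues the induction. The reset has no effect since $c>0$. The predicted decrease is $\alpha_k\chi_k^2$, which gives (4.2). □

A long step can succeed only if $\|w_k\|$ is much smaller than $s_k$. We now show that mild contractions of the radius never allow this to happen, however the radius is expanded.

**Theorem 4.2** *Let Assumption 4.1 hold and $M=1$. Let $c$ be convex, with a minimizer $x_*$ at which $v_*:=c(x_*)>\epsilon_v$ and $\nabla^2c(x_*)\succ0$. Suppose that the condition number of $\nabla^2c(x_*)$ is less than $\min\{\frac43,\,2\gamma_1(1-\eta_1)\}$. If $x_0\ne x_*$ and $v_0-v_*$ is sufficiently small, then there is a $\kappa>0$ such that in every run*

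$$\min\{\chi_k,\ v_k-v_*\}\ge s_k\ge\frac{\kappa}{j+1}\qquad\text{after }j\text{ successful iterations.}$$

*In particular, both bounds of Theorem 3.3 are of the right order.*

*Proof* Choose $\sigma,L>0$ and $\varrho\in(0,1-\kappa_{\rm fbn}]$ such that $L/\sigma<\min\{\frac43,2\gamma_1(1-\eta_1)\}$ and $\sigma I\preceq\nabla^2c\preceq LI$ within distance $2\varrho$ of $x_*$. Take $v_0-v_*$ so small that all points with $s>0$ and $v\le v_0$ satisfy

$$\|x-x_*\|\le\varrho,\qquad\chi\le v,\qquad3\chi\le\sigma\min\{\delta_0,\gamma_1\varrho\}. \tag{4.3}$$

Then Lemma 4.1 applies. Define

$$a:=\min\{\tfrac98,\ 2\gamma_1(1-\eta_1)\sigma/L\}>1,\qquad q_k:=\|w_k\|^2/\chi_k^2,\qquad\beta_k:=\sigma\alpha_k.$$

We claim that

$$\sigma\delta_k\ge\max\{a\chi_k,\tfrac52s_k\}\quad\text{for all }k. \tag{4.4}$$

This holds for $k=0$ by (4.3). Assume that it holds for $k$, and consider two cases.

**Case 1:** Iteration $k$ is unsuccessful. If $\ell_k>\varrho$, then $\sigma\delta_{k+1}\ge\sigma\gamma_1\varrho\ge3\chi_k$, which suffices. Otherwise (4.2) gives $L\alpha_kq_k>2(1-\eta_1)$, and so

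$$\sigma\delta_{k+1}\ge\sigma\gamma_1\alpha_k\chi_k\ge a\chi_k/q_k.$$

Since $s_k=\chi_k\sqrt{1-q_k}$ and $q\sqrt{1-q}\le2/(3\sqrt3)<\frac25$ on $[0,1]$, (4.4) holds for $k+1$.

**Case 2:** Iteration $k$ is successful. Then $\delta_{k+1}\ge\delta_k$ and $s_{k+1}<s_k$, and (4.2) gives $\beta_kq_k\le2$. Also $w_{k+1}=(I-\alpha_k\bar H)w_k$ for an averaged Hessian with $\sigma I\preceq\bar H\preceq LI$. If $L\alpha_k\le2$, then $\chi_{k+1}\le\chi_k$ and (4.4) persists. Otherwise $L\alpha_k\le\frac43\beta_k$ yields

$$\frac{\chi_{k+1}^2}{\chi_k^2}\le1+q_kL\alpha_k(L\alpha_k-2)\le1+\tfrac83\left(\tfrac43\beta_k-2\right)\le\left(\tfrac89\beta_k\right)^2,$$

where the last two expressions differ by $(\frac89\beta_k-2)^2+\frac13$. Hence $a\chi_{k+1}\le\beta_k\chi_k=\sigma\ell_k\le\sigma\delta_{k+1}$. This proves (4.4).

By (4.3), (4.4) and Lemma 4.1, we have $\beta_k\chi_k\ge\max\{a\chi_k,\frac52s_k\}$. Put $\xi_k:=\|w_k\|/s_k$. A successful iteration gives $\xi_{k+1}\ge(\beta_k-1)\xi_k$. If $\xi_k\le\frac34$, then $\chi_k\le\frac54s_k$, so $\beta_k\ge2$ and $\xi_{k+1}\ge\xi_k$. Otherwise $\xi_{k+1}\ge\frac34(a-1)$. Therefore

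$$\xi_k\ge\underline\xi:=\min\{\xi_0,\tfrac34(a-1)\}>0\quad\text{for all }k.$$

Every successful iteration thus has $\beta_k\le2/q_k\le2(1+\underline\xi^{-2})$, and

$$\frac1{s_{k+1}}-\frac1{s_k}=\frac{\alpha_k}{1-\alpha_ks_k}\le\frac{2(1+\underline\xi^{-2})}{\sigma\kappa_{\rm fbn}}.$$

Summing over the successful iterations completes the proof. □

**Remark 4.3** For $N=1$ the hypothesis on the condition number reads $\gamma_1(1-\eta_1)>\frac12$, and this constant cannot be lowered. Let $c(x)=1+x^2/2$ and $\gamma_1(1-\eta_1)<\frac12$. Start with $2\gamma_1(1-\eta_1)<q_0<\min\{1,2(1-\eta_1)\}$ and $\chi_0=\gamma_1^j\delta_0$, where $j$ is large. Since $1-\rho_k=\alpha_kq_k/2$, the run that contracts by $\gamma_1$ rejects $j$ steps and then accepts $\alpha_j=1$. It lands exactly on $x_*$, after which the slack decreases geometrically.

### 4.2 Several constraints and arbitrary contraction factors

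We next exhibit an obstruction that does not depend on $\gamma_1$ or on conditioning. By (2.4), the radius cannot change while $\eta_1\le\rho_k<\eta_2$. We show that a stable oscillation can hold the ratio in this interval.

**Assumption 4.2** Normal steps solve (2.2) exactly. The point $x_*$ satisfies $r_*:=c(x_*)>0$, $v_*:=\|r_*\|>\epsilon_v$ and $J_*^Tr_*=0$, where $J_*:=J(x_*)$. Moreover, $H:=B+W\succ0$, where

$$B:=J_*^TJ_*\qquad\text{and}\qquad W:=\sum_{i=1}^M[r_*]_i\nabla^2c_i(x_*).$$

For a radius $\delta$, we use the coordinates

$$p:=(x-x_*+H^{-1}J_*^Ts)/\delta,\qquad z:=Sr_*/\delta.$$

For $z\ne0$, let $\lambda=\lambda(p,z)>0$ and $a=a(p,z)$ solve

$$(B+\lambda I)a=-Hp,\qquad\|a\|^2+\|z\|^2/\lambda^2=1. \tag{4.5}$$

After $a$ is eliminated, the left side of the second equation decreases from $\infty$ to $0$ with negative derivative. Hence the solution is unique and smooth in $(p,z)$. Define

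$$\bar\rho(p,z):=1-\frac{a^TWa}{a^TBa+2\lambda}.$$

These quantities describe the iteration in the limit of small radius.

**Lemma 4.4** *Let Assumption 4.2 hold, and let $(p,z)$ range over a compact set on which $z>0$. For small $\delta$, the solution of (2.2) with radius $\delta$ lies on the trust-region boundary and is a permitted normal step. Uniformly as $\delta\to0$, its trial point and ratio satisfy*

$$p^+=p+a(p,z)+o(1),\qquad\|z^+-z\|\le\delta\|z\|,\qquad\rho=\bar\rho(p,z)+o(1).$$

*Proof* Write $n=\delta(\hat a,S\hat b)$. For $\delta\le1-\kappa_{\rm fbn}$, the constraints of (2.2) reduce to $\|(\hat a,\hat b)\|\le1$. Both $x-x_*$ and $s$ are $\mathcal O(\delta)$, so $J(x)^Tr=\delta Hp+o(\delta)$ and $Sr=\delta z+o(\delta)$. Consequently, the coefficients of the convex quadratic $(m(n)^2-v^2)/(2\delta^2)$ converge uniformly to those of

$$Q(\hat a,\hat b):=p^TH\hat a+z^T\hat b+\tfrac12\hat a^TB\hat a.$$

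For small $\delta$, neither quadratic has a stationary point in the unit ball. Each therefore has a unique minimizer, which lies on the sphere and has a positive multiplier. The positive multiplier gives $n$ the form required of a normal step.

The minimizer of $Q$ is $(a,-z/\lambda)$, with value $-\frac12a^TBa-\lambda$. Uniqueness and compactness imply uniform convergence of the minimizers. The first two claims follow because $p^+=p+\hat a+\mathcal O(\delta)$ and $[z^+]_i=[z]_i(1+\delta[\hat b]_i)$.

By Taylor's theorem, the violation $v^+$ at the trial point satisfies $(v^+)^2=m(n)^2+\delta^2\hat a^TW\hat a+o(\delta^2)$. The last claim now follows from

$$\rho=\frac{v^2-(v^+)^2}{v^2-m(n)^2}\cdot\frac{v+m(n)}{v+v^+}, \tag{4.6}$$

since the second factor tends to one. □

**Theorem 4.5** *Let Assumptions 4.1 and 4.2 hold and $\eta_1<\eta_2$. Suppose that the largest eigenvalue of $W-B$ is positive and simple. There is a $\kappa>0$ such that, for every sufficiently small $\delta$, a nonempty open set of starting points within $\mathcal O(\delta)$ of $(x_*,0)$ has the following property. If $\delta_0=\delta$, then the first $\lfloor\kappa/\delta\rfloor$ iterations of every run are successful v-iterations with $\delta_k=\delta$ and $\chi_k\ge\kappa\delta$.*

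*Proof* Denote the eigenvalue by $2\lambda_*$ and let $u$ be a unit eigenvector, so that $Hu=2(B+\lambda_*I)u$. For $\tau\in(0,1)$, let $\bar p:=\tau u/2$ and choose $\bar z>0$ with $\|\bar z\|=\lambda_*\sqrt{1-\tau^2}$. At $(\bar p,\bar z)$, the solution of (4.5) is $\lambda=\lambda_*$, $a=-\tau u$. Hence the map $T(p,z):=p+a(p,z)$, which is odd in $p$, exchanges $\bar p$ and $-\bar p$ when $z=\bar z$. Furthermore,

$$\bar\rho(\pm\bar p,\bar z)=\frac{2\lambda_*(1-\tau^2)}{\tau^2u^TBu+2\lambda_*}.$$

This takes every value in $(0,1)$ as $\tau$ varies. We fix $\tau$ so that it lies in $(\eta_1,\eta_2)$.

We next show that the oscillation is attracting. Differentiating (4.5) in $p$ gives $(B+\lambda I)\,da+a\,d\lambda=-H\,dp$ and $a^Tda=\|z\|^2\lambda^{-3}d\lambda$. Therefore

$$D_pT(\bar p,\bar z)=I-K^{-1}H,\qquad K:=B+\lambda_*I+\frac{\lambda_*\tau^2}{1-\tau^2}uu^T.$$

Since the largest eigenvalue is simple,

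$$2K-H=\big(2\lambda_*I-(W-B)\big)+\frac{2\lambda_*\tau^2}{1-\tau^2}uu^T\succ0.$$

Thus $K^{-1}H$ has its eigenvalues in $(0,2)$. It is self-adjoint in the inner product defined by $H$, so $\|D_pT(\bar p,\bar z)\|_H<1$.

We can therefore choose a small closed $H$-ball $\mathcal B$ about $\bar p$, and then $\zeta\in(0,\min_i[\bar z]_i)$, such that

$$T(p,z)\in\operatorname{int}(\mathcal B\cup-\mathcal B)\quad\text{and}\quad\eta_1<\bar\rho(p,z)<\eta_2$$

whenever $p\in\mathcal B\cup-\mathcal B$ and $\|z-\bar z\|\le\zeta$. By compactness and Lemma 4.4, the same holds for $p^+$ and $\rho$ when $\delta$ is small. At such an iterate (2.3) fails, the step is accepted, the reset has no effect, and (2.4) forces the radius to remain $\delta$.

Start with $p_0\in\operatorname{int}\mathcal B$ and $\|z_0-\bar z\|<\zeta/2$. Each iteration moves $z$ by at most $2\delta\|\bar z\|$, so the iterates remain in this region for at least $\lfloor\zeta/(4\delta\|\bar z\|)\rfloor$ iterations. Throughout them, $\chi_k\ge\|S_kr_k\|/v_k\ge\kappa\delta$. □

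The eigenvalue is positive whenever $M\le N$. Indeed, $J_*^Tr_*=0$ then gives $\operatorname{rank}J_*<N$, and any $d\neq0$ with $J_*d=0$ satisfies $d^T(W-B)d=d^THd>0$.

For one convex constraint the small initial radius need not be assumed, because the algorithm produces it.

**Corollary 4.6** *Let Assumption 4.1 hold and $\eta_1<\eta_2$. Fix any $\delta_0>0$, and let each rejection multiply the radius by a fixed $\gamma\in[\gamma_1,\gamma_2]$. Let $M=1$ and let $c$ be convex, with a minimizer $x_*$ at which $c(x_*)>\epsilon_v$ and the Hessian is positive definite with a simple largest eigenvalue. For every small $\epsilon$ there is a nonempty open set of starting points, within $\mathcal O(\epsilon)$ of $(x_*,0)$, from which every such run needs at least $\kappa/\epsilon$ iterations to reach $\chi_k\le\epsilon$.*

*Proof* Lemma 4.1 applies near $(x_*,0)$, and its steps solve (2.2) exactly. Here $B=0$, so $1-\bar\rho(\bar p,\bar z)=\tau^2$. In the preceding proof, choose $\tau$ and the region so that also $1-\bar\rho>\gamma(1-\eta_1)$ throughout the region.

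Take $\delta=\gamma^j\delta_0$ with $j$ large. By (4.2), a step of length $\delta/\gamma$ from the starting point has $1-\rho=(1-\bar\rho)/\gamma+o(1)$, so it is rejected. By convexity, the right side of (4.2) is nondecreasing in $\alpha_k$, so all longer steps are rejected too. After $j$ rejections, Theorem 4.5 applies. It remains to choose the largest $j$ for which its bound $\kappa\delta$ exceeds $\epsilon$. □

The sign condition on $W-B$ is sharp up to the factor $1-\eta_1$.

**Proposition 4.7** *Let Assumptions 4.1 and 4.2 hold, let $W\prec(1-\eta_1)B$, and let $\delta_k\le1-\kappa_{\rm fbn}$ for all $k$. If $(x_0,s_0)$ is sufficiently close to $(x_*,0)$, then $v_k\to v_*$ Q-linearly.*

*Proof* The hypotheses imply $B\succ0$. Let $(x,s)\to(x_*,0)$, write $J=J(x)$, and let $n$ solve (2.2). From $m(n)\le v$ we obtain $\|Jn^x+n^s\|^2\le2\pi$. Since $\|n^s\|\le\|s\|$, it follows that $n\to0$ uniformly in the radius, and $h:=r+Jn^x+n^s\to r_*>0$.

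The optimality conditions are $J^Th=-\lambda n^x$ and $S^2h=-\lambda n^s$ with $\lambda\geq 0$. They force $\lambda>0$ and $n^s<0$. Thus the step is on the boundary, (2.3) fails, and

$$v^2-m(n)^2=\|Jn^x+n^s\|^2+2\lambda\|n^x\|^2-2h^Tn^s\ge\|Jn^x\|^2,$$

where we used $h-Jn^x>0$. On the other hand, $(v^+)^2-m(n)^2=(n^x)^TWn^x+o(\|n^x\|^2)$. By (4.6), every iteration near $(x_*,0)$ is successful.

Locally, $v-v_*$ lies between positive multiples of $E:=\|x-x_*\|^2+\|s\|$. As $v$ decreases and the steps are small, the iterates remain near $(x_*,0)$, and $\delta_k\ge\delta_0$. For a small fixed $\theta>0$, the step $-\theta(x-x_*,s)$ is therefore feasible for (2.2). It reduces $m^2$ by

$$2\theta\big((x-x_*)^TH(x-x_*)+r_*^Ts+o(E)\big)-\mathcal O(\theta^2E)\ge\kappa E.$$

The exact step does at least as well, so each iteration removes a fixed fraction of $v-v_*$. □

### 4.3 Arbitrary radius rules

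One might hope to obtain fast convergence by taking $\eta_1=\eta_2$, a small $\gamma_1$, and carefully chosen radii. The next result excludes a linear rate with constants independent of the dimension.

**Theorem 4.8** *Let Assumption 4.1 hold and $\epsilon_v<1$. Let $c(x)=1+\frac12x^TDx$, where $D$ is diagonal with entries*

$$d_i=\tfrac34+\tfrac14\cos\frac{(2i-1)\pi}{2N}\in[\tfrac12,1],\qquad i=1,\dots,N,$$

*and start from $x_0=e/\sqrt N$, $s_0=1$. With $\Lambda:=\ln(1/\kappa_{\rm fbn})/(1-\kappa_{\rm fbn})$, every run satisfies*

$$\chi_k\ge s_k\ge\exp\big(-\Lambda\sqrt{10k}\big)\qquad\text{for all }k<N.$$

*Proof* We may assume that $k\ge1$. Lemma 4.1 applies because $\|Dx\|\le1+\frac12x^TDx$. Below, sums and products run over the successful iterations $j<k$. We have $x_k=\psi(D)x_0$ with $\psi(d):=\prod_j(1-\alpha_jd)$, and $v_k\le v_0\le\frac52$ gives $\|x_k\|^2\le6$.

Let $\nu$ be the arcsine probability measure on $[\frac12,1]$. Gauss–Chebyshev quadrature with $N$ nodes is exact up to degree $2N-1$, so $\int\psi^2d\nu=\|x_k\|^2$. Jensen's inequality then gives $\int\ln|\psi|\,d\nu\le\frac12\ln6<1$.

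The interval has logarithmic capacity $\frac18$ and equilibrium measure $\nu$, so $\int\ln|d-y|\,d\nu(d)\ge\ln\frac18$ for all real $y$ [15]. We use this with $y=1/\alpha$ when $\alpha\ge\frac12$, and we use $1-\alpha d\ge\frac12$ otherwise. In both cases, $\int\ln|1-\alpha d|\,d\nu\ge\ln^+\alpha-\ln16$. Hence

$$\sum_j\ln^+\alpha_j\le1+k\ln16. \tag{4.7}$$

Now put $L_j:=\ln(1/s_j)\ge0$ and $\theta_j:=\alpha_js_j\le1-\kappa_{\rm fbn}$. By convexity, $L_{j+1}-L_j=-\ln(1-\theta_j)\le\Lambda\theta_j$. Also $\theta_jL_j=\theta_j\ln(\alpha_j/\theta_j)\le\ln^+\alpha_j+\frac12$. Since $\Lambda\ge1$,

$$L_{j+1}^2-L_j^2\le2\Lambda\theta_jL_j+\Lambda^2\le2\Lambda^2(\ln^+\alpha_j+1).$$

Summing and using (4.7) gives $L_k^2\le2\Lambda^2(1+k\ln16+k)\le10\Lambda^2k$. □

## 5 A trust-funnel algorithm with a two-sided slack reset

The lower bounds suggest moving the slacks down outside the trust-region step. Algorithm 1 does so when $\chi_k$ is small relative to $v_k$. Resetting slacks in both directions is used for another purpose in [4], and a normal radius proportional to $\pi_k$ is used in [7]. Assumptions 4.1 and 4.2 are not needed in this section.

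---

**Algorithm 1** Iteration $k$ of the safeguarded method, with $\kappa_{\rm inf}>0$ and $\kappa_{\rm low}\in(0,1)$

Unless $0<\chi_k\le\kappa_{\rm inf}v_k$, perform an iteration of TF. If these inequalities hold, perform the following *i-iteration* instead.

1. If $k=0$ or iteration $k-1$ was successful, set $\delta_k\leftarrow\pi_k$.
2. Compute a normal step with radius $\delta_k$, set $t_k\leftarrow0$, and carry out the test and updates of a v-iteration.
3. If the step was accepted, set $s_{k+1}\leftarrow\max\{\kappa_{\rm low}s_{k+1},-c(x_{k+1})\}$.
4. Restore the auxiliary variables of TF (the multiplier estimate, the optimality measure and the flag recording a successful f-iteration) to their initial values.

---

Step 3 preserves $s>0$ and $r\ge0$ and does not increase $v$. Hence Lemma 2.1(i) remains valid. So does the decrease bound in Lemma 2.1(ii), which concerns a single subproblem. We write $(x_k',s_k')$ for the point accepted in Step 2, after the upward reset, and $v_k'$ for its violation.

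**Lemma 5.1** *Under Assumption 2.1, the number of consecutive unsuccessful i-iterations is uniformly bounded. Every successful i-iteration satisfies*

$$v_k-v_k'\ge\kappa\pi_k^2\qquad\text{and}\qquad\|(x_k',s_k')-(x_k,s_k)\|\le C\pi_k.$$

*Proof* An unsuccessful i-iteration is followed by another at the same point, so every i-iteration has $\delta_k\le\pi_k\le C$. The predicted decrease is at least $\kappa\chi_k\delta_k\ge\kappa\pi_k\delta_k/v_0^{\max}$, and the model error is at most $C\delta_k^2$. The step is therefore accepted once $\delta_k/\pi_k$ falls below a fixed constant. This takes boundedly many rejections and leaves $\delta_k\ge\kappa\pi_k$, which gives the first inequality.

The step has length $\mathcal O(\pi_k)$. Since $r_k\ge0$, the negative part of the trial residual, which is what the reset adds to the slacks, is also $\mathcal O(\pi_k)$. □

We first verify that the guarantees of Lemma 2.1(v) survive.

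**Theorem 5.2** *Under Assumption 2.1, Algorithm 1 either terminates or has $\liminf\pi_k=0$. If Assumption 2.2 also holds, then it terminates.*

*Proof* If there is no i-iteration, Lemma 2.1(v) applies directly. If there are finitely many, then the last one, say $k$, is successful and leaves $v_{k+1}<v_{k+1}^{\max}$. The remaining iterations form a run of TF, with its initial radii and funnel constants chosen to match the current values. Lemma 2.1(v) applies to that run.

Otherwise the set $\mathcal K$ of successful i-iterations is infinite. For $k\in\mathcal K$, Lemma 5.1 and (2.5) give

$$v_{k+1}^{\max}\le\max\{\kappa_{\rm t1}v_k^{\max},\ v_k^{\max}-\kappa\pi_k^2\}.$$

If the first term is the larger infinitely often, then $v_k\to0$. If not, then $\sum_{k\in\mathcal K}\pi_k^2<\infty$. In either case $\pi_k\to0$ along $\mathcal K$.

Under Assumption 2.2 this is impossible. At a limit point along $\mathcal K$ we have $Sr=0$ and $J^Tr=0$, so linear independence gives $r=0$. Thus $v_k\to0$ and $\chi_k\le\kappa_{\rm inf}v_k\to0$ along $\mathcal K$. But $\chi_k$ is at least the singular value in Assumption 2.2, because $s_k\ge\max\{-c(x_k),0\}$. □

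For the rate, let $\Phi(x):=\frac12\|c(x)^+\|^2$. The following result allows inexact normal steps and nonconvex, satisfied or weakly active constraints. It counts all iterations.

**Theorem 5.3** *Let Assumption 2.1 hold. Let $\bar x$ be a local minimizer of $\Phi$ with $\Phi(\bar x)>0$, near which the Polyak–Łojasiewicz inequality*

$$\Phi(x)-\Phi(\bar x)\le\kappa_{\rm PL}\|\nabla\Phi(x)\|^2 \tag{5.1}$$

*holds, and put $\bar s:=\max\{-c(\bar x),0\}$. If $(\bar x,\bar s)$ is a limit point of an infinite run of Algorithm 1, then $(x_k,s_k)\to(\bar x,\bar s)$ and $\chi_k\to0$, both R-linearly. In particular, $\chi_k\le\epsilon$ after $\mathcal O(\log(1/\epsilon))$ iterations.*

*Proof* At $(\bar x,\bar s)$ we have $\pi=0$ and $v>0$. In a sufficiently small neighborhood $\mathcal U$, therefore, every iteration is an i-iteration, and every trial point satisfies (5.1) and $\Phi\ge\Phi(\bar x)$. Put $E_k:=\frac12v_k^2-\Phi(\bar x)$ and consider a successful iteration from a point of $\mathcal U$.

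Let $d:=s_k'-\max\{-c(x_k'),0\}\ge0$ be the excess slack before Step 3. The residual at that stage is $r'=c(x_k')^++d$, so

$$X:=\tfrac12(v_k')^2-\Phi(x_k')=d^Tc(x_k')^++\tfrac12\|d\|^2\ge\tfrac12\|d\|^2.$$

Step 3 replaces $d$ by a vector between $0$ and $\kappa_{\rm low}d$, and so reduces $\frac12v^2$ by at least $(1-\kappa_{\rm low})X$. Together with Lemma 5.1, this gives

$$E_k-E_{k+1}\ge\kappa(\pi_k^2+X). \tag{5.2}$$

Lemma 5.1 also gives $\|J(x_k')^Tr'\|\le C\pi_k$. Since $\nabla\Phi(x_k')=J(x_k')^T(r'-d)$, inequality (5.1) yields

$$0\le E_{k+1}\le\Phi(x_k')-\Phi(\bar x)+X\le C(\pi_k^2+X).$$

Comparing this with (5.2), we obtain $E_{k+1}\le\theta E_k$ for a fixed $\theta<1$.

By (5.2), both $\pi_k$ and the distance moved, which is at most $C\pi_k+\|d\|$, are $\mathcal O(\sqrt{E_k})$. These bounds form a geometric series. A run that comes sufficiently close to $(\bar x,\bar s)$ therefore never leaves $\mathcal U$, and it converges, necessarily to that limit point. By Lemma 5.1, the successful iterations are separated by boundedly many rejections, so the rate is linear in $k$. □

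Inequality (5.1) holds at the points $x_*$ of Sects. 4.1 and 4.2, where $\Phi$ is locally strongly convex.

For the problem of Theorem 4.8, (5.1) holds everywhere with $\kappa_{\rm PL}=1$, and every iteration is an i-iteration if $\kappa_{\rm inf}\ge1$. The constants above then involve only the parameters and bounds on $c$ and its derivatives that do not depend on $N$. On that family, Algorithm 1 needs $\mathcal O(\log(1/\epsilon))$ iterations uniformly in the dimension.

## 6 Conclusion and discussion

The slack reset makes $\chi_k$ control the excess violation, and this yields an $\mathcal O(1/\epsilon)$ bound for convex constraints. The reset does nothing to bring slacks down, and under Assumption 4.1 the bound is attained on very simple problems. With exact normal steps, near a nondegenerate minimizer at which all constraints are violated, the sign of $W-B$ separates linear convergence from the slow oscillation of Theorem 4.5, up to the factor $1-\eta_1$. A safeguard that lowers the slacks restores a linear rate under (5.1).

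Some questions remain open. Theorem 3.3 counts only successful v-iterations. The lower bounds do not cover settings in which a tangential step accompanies a long normal step, and so they make no claim about the complete methods of [3,7]. Theorem 4.5 excludes constraints that are satisfied at $x_*$, for which the reset makes the limiting iteration nonsmooth. Finally, we have not shown that any radius rule attains the order $\log^2(1/\epsilon)$ of Theorem 4.8, although [9] suggests that one may do so when $\gamma_1$ is small.

## References

1. Arora, S., Li, Z., Panigrahi, A.: Understanding gradient descent on the edge of stability in deep learning. In: Proceedings of the 39th International Conference on Machine Learning (2022)
2. Byrd, R.H., Curtis, F.E., Nocedal, J.: Infeasibility detection and SQP methods for nonlinear optimization. SIAM J. Optim. **20**, 2281–2299 (2010)
3. Byrd, R.H., Gilbert, J.C., Nocedal, J.: A trust region method based on interior point techniques for nonlinear programming. Math. Program. **89**, 149–185 (2000)
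4. Byrd, R.H., Nocedal, J., Waltz, R.A.: Feasible interior methods using slacks for nonlinear optimization. Comput. Optim. Appl. **26**, 35–61 (2003)
5. Curtis, F.E., Gould, N.I.M., Robinson, D.P., Toint, Ph.L.: An interior-point trust-funnel algorithm for nonlinear optimization. Math. Program. **161**, 73–134 (2017)
6. Curtis, F.E., Robinson, D.P., Samadi, M.: Complexity analysis of a trust funnel algorithm for equality constrained optimization. SIAM J. Optim. **28**, 1533–1563 (2018)
7. Curtis, F.E., Schenk, O., Wächter, A.: An interior-point algorithm for large-scale nonlinear optimization with inexact step computations. SIAM J. Sci. Comput. **32**, 3447–3475 (2010)
8. Dai, Y.-H., Liu, X.-W., Sun, J.: A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900 (2018)
9. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)
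10. Gould, N.I.M., Toint, Ph.L.: Nonlinear programming without a penalty function or a filter. Math. Program. **122**, 155–196 (2010)
11. Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404 (2018)
12. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
13. Nocedal, J., Öztoprak, F., Waltz, R.A.: An interior point method for nonlinear programming with infeasibility detection capabilities. Optim. Methods Softw. **29**, 837–854 (2014)
14. Ramsin, H., Wedin, P.-Å.: A comparison of some algorithms for the nonlinear least squares problem. BIT **17**, 72–90 (1977)
15. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
16. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
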